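# Highly Adaptive Regression in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The highly adaptive lasso and ridge converge at the rate $n^{-1/3}$, up to log factors, in every fixed dimension $p$. Their use in causal inference rests on this rate being faster than $n^{-1/4}$. We determine how large $p$ can be before these conclusions fail. For covariates with a bounded density relative to a product measure, we find the minimax risk over the unit sectional variation ball for all $p\le n$, up to an absolute power of $\log n$. The exponent $1/3$ survives exactly when $p=o(\log n)$. Up to log factors, the rate $n^{-1/4}$ is lost at $p=2^{\sqrt{(\log_2 n)/2}}$, and root-$n$ estimation of a treatment-specific mean with an unrestricted propensity score is lost at $p=2^{\sqrt{\log_2 n}}$. On its own smaller classes, highly adaptive ridge beats $n^{-1/4}$ uniformly exactly when $p=n^{o(1)}$.

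## 1. Introduction

A regression method can escape the curse of dimensionality only by restricting the regression function. One influential restriction is a bound on sectional (Hardy–Krause) variation. Under it, the highly adaptive lasso (HAL) [2, 21] has $\mathscr L_2$ error $O_{\mathbb P}(n^{-1/3}(\log n)^{2(p-1)/3})$ [3]. Schuler, Wang, Hagemeister and van der Laan [20] obtain the same rate for highly adaptive ridge (HAR) on a smaller class. Standard efficient estimators of causal effects need nuisance errors of order $o(n^{-1/4})$, so these rates are an answer to the curse of dimensionality in semiparametric inference [18].

These results hold $p$ fixed. Even with constant one, the bound above exceeds $n^{-1/4}$ when $p\approx\log n/\log\log n$. They do not say whether the bound or the statistical problem is at fault.

Here we find the minimax risk jointly in $n$ and $p$. The guarantees last to dimensions beyond every power of $\log n$, and they fail for every estimator before any power of $n$. The main tool comes from HAR. The variation ball is the union of the unit balls of HAR-type kernels over all distributions of the knots, and finding the least favorable distribution turns out to be a one-dimensional problem.

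We first define the estimators. We then introduce the one-dimensional problem and state the results for regression and for inference. The proofs are in the appendices.

### 1.1 Notation and Preliminaries

We observe $n$ IID copies of $(X,Y)\sim\mathbb P$, with $X\in[0,1]^p$ and $|Y|\le1$. The law of $X$ is $\mathbb X$, and $f(x)=\mathbb E[Y\mid X=x]$. A subscript $n$ marks an empirical measure, and $\mathbb Pg=\int g\,d\mathbb P$. The norm $\|\cdot\|$ is that of $\mathscr L_2(\mathbb X)$, and a subscript $\mu$ refers to Lebesgue measure.

Let $\phi_u(x)=1(u\le x)$ be the orthant indicator with knot $u\in[0,1]^p$. The right-continuous functions of bounded sectional variation are the functions $g=\int\phi_u\,d\sigma(u)$ with $\sigma$ a finite signed measure, and $\|g\|_{\mathscr M}$ is the total variation of $\sigma$ [1]. We write $\mathscr M[B]$ for the ball of radius $B$. Note that $|g|\le\|g\|_{\mathscr M}$. Also $\|gh\|_{\mathscr M}\le\|g\|_{\mathscr M}\|h\|_{\mathscr M}$, because $\phi_u\phi_v=\phi_{u\vee v}$.

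Fix $\zeta\ge4$. Except in Proposition 3, we use the density condition of [20].

**Assumption 1.** There is a product probability measure $\mathbb Q$, possibly unknown, with $d\mathbb X/d\mathbb Q\le\zeta$.

Throughout,
$$L=\log n,\qquad \ell=\sqrt{\log_2 n}.$$
The positive constants $c,C$ depend at most on $\zeta$, and $n$ exceeds such a constant. Exponents of $L$ are absolute. In particular, no constant depends on $p$.

## 2. Method

**HAL** is a least squares estimator over $\mathscr M[1]$.

**HAR** uses section weights $w_s\ge0$, $s\subseteq\{1,\dots,p\}$, which we normalize to sum to one. With $\mathbb X_s$ the law of $X_s$, let
$$\mathscr K_w(\mathbb X)[M]=\Big\{x\mapsto\sum_s w_s\int_{(0,x_s]}h_s\,d\mathbb X_s\ :\ \sum_s w_s\,\mathbb X_sh_s^2\le M^2\Big\},$$
where the term for $s=\emptyset$ is a constant. Members of this ball have the form $\int\phi_uh(u)\,d\nu(u)$, where $\nu$ is a fixed measure of mass at most one and $\int h^2d\nu\le M^2$. Hence the ball lies in $\mathscr M[M]$. HAR is least squares over $\mathscr K_w(\mathbb X_n)[M]$. Plain HAR has $w_s=2^{-p}$.

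**Orthant balancing.** For inference we also observe a binary treatment $A$. In that setting we write
$$f(x)=\mathbb E[Y\mid A=1,X=x],\qquad \pi(x)=\mathbb P\{A=1\mid X=x\},\qquad \theta=\mathbb Xf.$$
Let $n_0=n-\lfloor n/L\rfloor$. Choose $\hat\gamma\in\mathbb R^n$ to minimize $\sum_i\gamma_i^2$ subject to
$$\sup_u\Big|\frac1{n_0}\sum_{i\le n}A_i\gamma_i\phi_u(X_i)-\frac1{n_0}\sum_{i\le n_0}\phi_u(X_i)\Big|\le\frac1{L\sqrt n}.\tag{1}$$
The estimate is $\hat\theta=n_0^{-1}\sum_iA_i\hat\gamma_iY_i$, clipped to $[-2,2]$. It is zero if (1) is infeasible. These are stable balancing weights [23], closely related to minimax linear weights [10]. They require neither $\mathbb Q$ nor an estimate of $\pi$.

## 3. Theory

### 3.1 The Spectral Function

For a probability distribution $\nu$ of knots, let $K_\nu=\int\phi_u\otimes\phi_u\,d\nu(u)$, an operator on $\mathscr L_2(\mu)$ with eigenvalues $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$. Its kernel is $\nu\{[0,x\wedge x']\}$, which has the form of the HAR kernel. Define
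$$Z(\alpha)=\sup_{\nu\text{ on }[0,1]}\ \sum_k\lambda_k(\nu)^\alpha,\qquad \tfrac12<\alpha\le1.$$
This function is convex and nonincreasing, with $Z(1)=1$.

**Proposition 1.** For $0<a\le1/2$, we have $c/a\le Z(\tfrac12+a)\le9/a$. Moreover,
$$c\,b\,2^{-1/b}\le\log Z(1-b)\le C\,b^{-1}2^{-1/b},$$
where the lower bound holds for $0<b<1/2$ and the upper bound for $0<b\le1/4$.

The function $Z$ controls the approximation of all orthants at once. Let $G=\{0,n^{-4},\dots,1-n^{-4}\}$.

**Proposition 2.** Let $1/2<\alpha\le1$, $0<t\le1$ and $D=Z(\alpha)^pt^{-\alpha}$. The span of $\{\phi_u:u\in G^p\}$ has a subspace $V$ such that
$$\dim V\le D,\qquad \max_{u\in G^p}\operatorname{dist}_\mu(\phi_u,V)^2\le tD,\qquad \|v\|_\infty\le t^{-1/2}\|v\|_\mu\quad(v\in V).$$

Appendix A proves both propositions, and a converse to the second.

#### Comparison to Tensor Product Approximation

Counting tensor product eigenvalues by their power sums is standard for a fixed Hilbert ball [13, 14]. For the variation ball we must also optimize over $\nu$. The optimality condition is Kiefer's equivalence theorem [12], and its tensorization parallels that of the factorization norm in discrepancy theory [16]. Approximations of conjunctions to error $\varepsilon$ in dimension $p^{O(\log(1/\varepsilon))}$ are known under product measures [6, 8]. They suggest the scale $\log p\asymp\sqrt{\log n}$, but locating the thresholds requires the exact base $2$ in Proposition 1.

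### 3.2 Convergence Rate

Let $R(n,p)=\inf_{\hat f}\sup_{\mathbb P}\mathbb E\|\hat f-f\|^2$, where $\mathbb P$ satisfies Assumption 1 and $f\in\mathscr M[1]$. Define
$$\rho(n,p)=\min_{1/2<\alpha\le1}\Big(\frac pn\,Z(\alpha)^p\Big)^{1/(1+\alpha)}.$$

**Theorem 1.** For all $1\le p\le n$,
$$L^{-C}\rho(n,p)\le R(n,p)\le CL\,\rho(n,p).$$
HAL attains the upper bound. The lower bound holds even if $X$ is known to be uniform and $Y\in\{-1,1\}$.

**Corollary 1.**

1. If $p\le L/4$, then $R(n,p)=n^{-2/3}(L/p)^{2p/3}e^{O(p)}L^{O(1)}$.
2. If $p/L\to\kappa\in(0,\infty)$, then $R(n,p)=n^{-\beta(\kappa)+o(1)}$, where
$$\beta(\kappa)=\max_\alpha\frac{1-\kappa\log Z(\alpha)}{1+\alpha}\in\Big(\frac12,\frac23\Big).$$
As $\kappa\to\infty$, $\beta(\kappa)-\frac12\sim1/(4\log_2\kappa)$.
3. If $p\le2^{\ell/\sqrt2}L^{-3}$, then $\sqrt n\,R(n,p)\to0$. If $p\ge2^{\ell/\sqrt2}L^{C}$, then $\sqrt n\,R(n,p)\to\infty$.

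Since $R$ is nondecreasing in $p$, it follows that $R(n,p)=n^{-2/3+o(1)}$ exactly when $p=o(\log n)$. Appendix B proves the results of this subsection.

#### Comparison to Fixed-Dimensional Rates

The entropy bounds of [4] and the risk bounds of [3, 7, 11, 20] have constants that depend on $p$, so they do not determine these regimes. Theorem 1 does not seek the exact power of $L$ for fixed $p$. It confines the whole gap between the upper and lower bounds to a power of $L$ that is the same in every dimension.

#### Dependent Covariates

Assumption 1 becomes stronger as $p$ grows. The scale of the threshold does not depend on it. The next condition allows joint densities that are exponentially large in $p$.

**Proposition 3.** Suppose that the conditional Lebesgue density of each $X_j$ given $X_1,\dots,X_{j-1}$ lies in $[1/\zeta,\zeta]$. If $f\in\mathscr M[1]$ and $p\le2^{c\ell}$, then HAL satisfies $\mathbb E\|\hat f-f\|^2\le C(nL)^{-1/2}$.

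#### Rates in the HAR Class

HAL pays a factor $\sqrt p$ in risk for searching over the knot distribution. HAR avoids this search, which changes the threshold.

**Theorem 2.** For all $p$, all weights $w$, all $f\in\mathscr K_w(\mathbb X)[1]$ and all $M\ge1$, HAR with radius $M$ satisfies
$$\mathbb P\Big\{\|\hat f-f\|^2>CM^4\,n^{-\frac12-\frac1{16\log_2(2p)}}\Big\}\le\frac2{M^2}.$$
Conversely, fix $\varepsilon>0$, and let $p\ge n^\varepsilon$ with $n$ large. For uniform $X$ and suitable weights, every estimator has squared error at least $c_\varepsilon n^{-1/2}$, with probability at least $1/2$, at some $f\in\mathscr K_w(\mu)[1]$.

### 3.3 Root-$n$ Inference

Let $\mathcal P$ be the set of laws of $(X,A,Y)$ such that $f\in\mathscr M[1]$, $\pi\ge1/\zeta$, and $1/\zeta\le d\mathbb X/d\mathbb Q\le\zeta$ for some product measure $\mathbb Q$. Let $\mathcal P_1$ be the submodel in which also $\pi\in\mathscr M[1]$.

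**Theorem 3.**

1. If $p\le2^\ell L^{-4}$, then $\sup_{\mathcal P}\mathbb E(\hat\theta-\theta)^2\le C/n$. Moreover, uniformly over $\mathcal P_1$,
$$\hat\theta-\theta=\mathbb P_n\Big[f-\theta+\frac A\pi(Y-f)\Big]+o_{\mathbb P}(n^{-1/2}).$$
2. If $p\ge2^\ell L^{15}$, then every estimator $\tilde\theta$ has
$$\sup_{\mathcal P}\mathbb P\{|\tilde\theta-\theta|\ge cL/\sqrt n\}\ge1/3.$$
3. If $p\ge2^{\sqrt3\ell}L^3$, then the same lower bound holds over $\mathcal P_1$, even with uniform $X$.

The proof is in Appendix C. The function in part 1 is the nonparametric efficient influence function. Thus, for $p=2^{\kappa\ell}$ with $1/\sqrt2<\kappa<1$, efficient estimation is possible although no estimator of $f$ attains $n^{-1/4}$ uniformly.

Informally, the two thresholds have one source. Interactions of order $j$ span about $p^j$ dimensions and can carry a share $2^{-j}$ of the trace of $K_\nu$. The unfitted remainder is harmless when $p2^{-j}$ is small. A regression with risk $n^{-1/2}$ can fit $\sqrt n$ dimensions, while weights can balance nearly $n$. Setting $2^j=p$ and $p^j=\sqrt n$ or $n$ gives the two thresholds.

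#### Comparison to Earlier Methods

Higher-order influence functions also give root-$n$ inference without $n^{-1/4}$ rates, in Hölder models of fixed dimension [17]. Our lower bounds use the mixture method of [19]. The system of functions in part 2 resembles the products of centered indicators that Dick [5] uses for star discrepancy. Such products cost $2\sqrt2$ in variation per factor, which is also the cost in part 3. Reaching the threshold in part 2 requires uncentered eigenfunctions.

## 4. Discussion

Bounded sectional variation does not give dimension-free guarantees. It supports root-$n$ inference up to dimension $\exp(\Theta(\sqrt{\log n}))$ and no further. We have not optimized the powers of $L$, so the thresholds describe growth rates and should not be read as numerical cutoffs.

Three questions remain open. In $\mathcal P_1$ we locate the critical value of $(\log_2p)/\ell$ only between $1$ and $\sqrt3$. Our upper bounds do not cover arbitrary dependence among the covariates. Finally, HAR is computable in time polynomial in $n$ and $p$ for the weights proposed in [20], but we make no such claim for HAL or for (1).

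## References

1. Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.* 167.
2. Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. *IEEE DSAA*.
3. Bibaut, A. and van der Laan, M. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.
4. Blei, R., Gao, F. and Li, W. (2007). Metric entropy of high dimensional distributions. *Proc. AMS* 135.
5. Dick, J. (2026). Optimal polynomial tractability exponents for the inverse star discrepancy. arXiv:2607.23571.
6. Even, G., Goldreich, O., Luby, M., Nisan, N. and Veličković, B. (1998). Efficient approximation of product distributions. *Random Structures Algorithms* 13.
7. Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
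8. Feldman, V. and Kothari, P. (2015). Agnostic learning of disjunctions on symmetric distributions. *JMLR* 16.
9. Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57.
10. Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
11. Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.
12. Kiefer, J. (1974). General equivalence theory for optimum designs. *Ann. Statist.* 2.
13. Krieg, D. (2018). Tensor power sequences and the approximation of tensor product operators. *J. Complexity* 44.
14. Kühn, T., Sickel, W. and Ullrich, T. (2015). Approximation of mixed order Sobolev functions on the $d$-torus. *Constr. Approx.* 42.
15. Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
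16. Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *IMRN*.
17. Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
18. Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
19. Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
20. Schuler, A., Wang, M., Hagemeister, A. and van der Laan, M. Highly adaptive ridge. arXiv:2410.02680.
21. van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.* 13.
22. Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
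23. Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## Appendix A. The Spectral Function

Auxiliary symbols are local to each proof. By the variational principle for eigenvalues, every subspace $V$ of dimension at most $m$ satisfies
$$\sum_{k>m}\lambda_k(\nu)\le\int\operatorname{dist}_\mu(\phi_u,V)^2\,d\nu(u).\tag{2}$$

### A.1 Proof of Proposition 1

In one dimension, $\|\phi_u-\phi_v\|_\mu^2=|u-v|$. With $m$ equally spaced knots, (2) gives $\sum_{k>m}\lambda_k\le1/m$. Thus $\lambda_{2m}\le m^{-2}$ and $\lambda_k\le9k^{-2}$, which gives $Z(\frac12+a)\le9/a$. The lower bound follows from the Brownian motion eigenvalues $\lambda_k(\mu)=(\pi(k-\frac12))^{-2}$.

Let $\kappa=2^{-1/b}$ and $\delta=\int u\,d\nu$. Then $\operatorname{tr}K_\nu=1-\delta$ and $\lambda_1\ge\langle1,K_\nu1\rangle\ge(1-\delta)^2$.

*Lower bound.* For $\nu_a=(1-a)\delta_0+a\delta_a$, the two nonzero eigenvalues have product $a^2(1-a)^2$. Hence
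$$\lambda_1(\nu_a)\ge1-2a^2,\qquad\lambda_2(\nu_a)\ge a^2(1-a)^2.\tag{3}$$
Taking $a^2=\kappa/e$ gives, for small $b$,
$$Z(1-b)\ge1+2a^2\big(e^b(1-a)^2-1\big)\ge1+b\kappa/e.$$
Monotonicity covers the remaining $b$.

*Upper bound.* Put $T=\sum_{k\ge2}\lambda_k$, so that $T\le\delta$ and $\lambda_1=1-\delta-T$. Consider the knots $0$ and $\kappa(1+b/8)^i\le1$, $i\ge0$. There are $J\le C/b^2$ of them, and each $u$ is within $bu/8+\kappa$ of one. By (2),
$$\sum_{k>J}\lambda_k\le b\delta/8+\kappa.$$

Apply the tangent bound $x^{1-b}\le(1-b)y^{-b}x+by^{1-b}$, with $y=1$ for $\lambda_1$ and $y=e^2\kappa$ for $\lambda_2,\dots,\lambda_J$:
$$\sum_{k\le J}\lambda_k^{1-b}\le1-(1-b)\big(\delta-(2e^{-2b}-1)T\big)+CJb\kappa\le1-b\delta+C\kappa/b.$$
By Hölder's inequality, the indices $J<k\le\kappa^{-2}$ contribute at most
$$4(b\delta/8+\kappa)^{1-b}\le b\delta+8\kappa.$$
The remaining indices contribute at most $9\sum_{k>\kappa^{-2}}k^{-3/2}\le C\kappa$. Adding the three bounds proves the claim. ∎

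### A.2 Proof of Proposition 2

For $\alpha=1$ take $V=\{0\}$. Otherwise let $\nu$ maximize $\operatorname{tr}K_\nu^\alpha$ among distributions on $G$. Regard $K=K_\nu$ as an operator on the span of $\{\phi_u:u\in G\}$.

This operator is nonsingular. If it were singular, mixing in a small weight $h$ of the uniform distribution on $G$ would gain a multiple of $h^\alpha$ and lose only $O(h)$. We may therefore differentiate toward each point mass, which gives
$$\langle\phi_u,K^{\alpha-1}\phi_u\rangle\le\operatorname{tr}K^\alpha\le Z(\alpha)\qquad(u\in G).$$

Let $(\lambda_k,e_k)$ be the eigenpairs of $K^{\otimes p}$. Orthant indicators are tensor products, so for $u\in G^p$ and every $x$,
$$\sum_k\lambda_k^\alpha\le Z(\alpha)^p,\qquad\sum_k\lambda_k^{\alpha-1}\langle\phi_u,e_k\rangle^2\le Z(\alpha)^p,\qquad\sum_k\lambda_ke_k(x)^2\le1.$$
The last sum is the diagonal of the kernel. For $V=\operatorname{span}\{e_k:\lambda_k>t\}$, these three inequalities give the three claims in order. ∎

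### A.3 A Converse

**Lemma A.1.** Let $S$ be a finite sum of independent centered variables bounded by $B\ge1$, and let $\sigma^2=\operatorname{Var}S$. Then $\mathbb P\{-1\le S\le81B\}\ge c/(1+\sigma^2)$.

*Proof.* If $\sigma\ge20B$, the Berry–Esseen error is at most $B/\sigma$, so
$$\mathbb P\{0<S\le20B\}\ge(0.24\cdot20-2)B/\sigma.$$
Otherwise, stop when a partial sum first exceeds $40B$. Given that this occurs, Chebyshev's inequality bounds the remaining sum by $40B$ in absolute value with probability at least $3/4$. Hence
$$\mathbb P\{0\le S\le81B\}\ge\tfrac34\mathbb P\{S>81B\}.$$
Combine this with Cantelli's inequality $\mathbb P\{S\ge-1\}\ge1/(1+\sigma^2)$. ∎

Let $I=[\frac12+\frac1L,1]$ and $D_r(t)=\min_{\alpha\in I}Z(\alpha)^rt^{-\alpha}$.

**Lemma A.2.** For $0\le r\le n$ and $1/n\le t\le1$, some distribution $\nu$ on $[0,1]^{r+1}$ has
$$\sum_k\min\{1,\lambda_k(\nu)/t\}\ge L^{-C}D_r(t).$$

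*Proof.* The Brownian motion eigenvalues satisfy
$$\sum_k\min\{1,y\lambda_k(\mu)\}\ge c\min\{y,\sqrt y\}\qquad(y>0).\tag{4}$$
This settles $r=0$, and $\nu=\delta_0$ settles $t=1$. Assume $r\ge1$, and put $s=\log(1/t)\in(0,L]$.

*Step 1: a saddle point.* The function $t^{-\alpha/r}\operatorname{tr}K_\nu^\alpha$ is convex in $\alpha\in I$ and concave in the one-dimensional distribution $\nu$. It is continuous for the weak topology, because weak convergence implies Hilbert–Schmidt convergence of $K_\nu$, and $\lambda_k\le9k^{-2}$.

The minimax theorem gives a saddle point $(\nu_*,\alpha)$. In particular, $\operatorname{tr}K_{\nu_*}^\alpha=Z(\alpha)$, and $\alpha$ attains $D_r(t)$. Write $a=\alpha-\frac12$ and $b=1-\alpha$. We have $b>0$, since $\log Z(1-y)=o(y)$ as $y\downarrow0$.

Let $\xi_1,\dots,\xi_r$ be IID, equal to $\log(1/\lambda_k(\nu_*))$ with probability $\lambda_k(\nu_*)^\alpha/Z(\alpha)$, and let $S$ be their sum. Put $\omega(y)=\min\{e^{ay},e^{-by}\}$, which satisfies $\omega(y+y')\ge\omega(y)\omega(y')$. For $\nu=\nu_*^{\otimes r}\otimes\mu$, inequality (4) gives
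$$\sum_k\min\{1,\lambda_k(\nu)/t\}\ge cD_r(t)\,\mathbb E\,\omega(S-s).$$
The first-order condition in $\alpha$ says that either $\mathbb ES=s$, or $a=1/L$ and $\mathbb ES\le s$. In both cases $\mathbb ES\le L$ and $\omega(\mathbb ES-s)\ge1/e$.

*Step 2: truncation.* Proposition 1 gives $\mathbb Ee^{a\xi_1/2}\le Z(\frac12+\frac a2)\le18L$. Put $B=12a^{-1}\log(rL)\le CL^2$. Since $\xi\le(4/a)e^{a\xi/4}$,
$$r\,\mathbb E[\xi_1;\xi_1>B]\le72rL^2(rL)^{-3}\le1.$$
Condition on the event that all $\xi_i\le B$, which has probability at least $1/2$. The summands remain independent. The mean of $S$ decreases by at most one, and its variance is at most $BL$. Lemma A.1, applied to the centered sum and to its negative, gives
$$\mathbb E\,\omega(S-s)\ge cL^{-3}\exp(-81B\min\{a,b\}).$$

*Step 3: the exponent.* If $r\le L^2$, then $aB\le36\log L$. If $r>L^2$, comparison with $\alpha=1$ gives $r\log Z(1-b)\le bs$. Proposition 1 then gives $2^{1/b}\ge cr/L\ge c\sqrt r$. Hence $b\le C/\log r$, $a\ge1/4$ and $bB\le C$. ∎

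## Appendix B. Proofs of the Rate Results

### B.1 Empirical Widths

Identify functions with their values on the sample, with inner product $\langle g,h\rangle_n=\mathbb X_ngh$. Define
$$\hat\tau(m)=\min_{\dim V\le m}\ \sup_u\operatorname{dist}_n(\phi_u,V)^2\le1.$$

We make two reductions. First, as in [20], let $T$ be the coordinatewise right-continuous quantile map of $\mathbb Q$. If $U$ has Lebesgue density $(d\mathbb X/d\mathbb Q)\circ T$, then $T(U)\sim\mathbb X$. Moreover $\phi_u\circ T=\phi_{u'}$, where $u'_j=\mathbb Q_j\{[0,u_j)\}$. So we may assume $\mathbb Q=\mu$ when bounding $\hat\tau$ or constructing weights that satisfy (1).

Second, let $\mathcal E$ be the event that, in each coordinate, no two observations share an interval of the grid $G$. For $p\le n$ it fails with probability at most $\zeta/n$. On $\mathcal E$, rounding $u$ down to $G^p$ changes $\phi_u$ at no more than $p$ observations.

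**Lemma B.1.** For $p\le n$, and $t,D$ as in Proposition 2,
$$\mathbb E\hat\tau(D)\le C\big(tD+pL/(nt)\big).$$

*Proof.* For $u\in G^p$, let $r_u$ be the residual of the $\mathscr L_2(\mu)$ projection of $\phi_u$ on $V$. Then $\mathbb Xr_u^2\le\zeta tD$ and $r_u^2\le4/t$. Bernstein's inequality and a union bound over the $n^{4p}$ knots give the stated bound for $\mathbb E\max_u\mathbb X_nr_u^2$. Rounding and the complement of $\mathcal E$ add $Cp/n$. ∎

**Lemma B.2.** For every covariate distribution and every $m\ge0$, HAL satisfies
$$\mathbb E\|\hat f-f\|^2\le C\Big(\frac mn+\sqrt{\frac{pL\,\mathbb E\hat\tau(m)}n}\Big)$$
when $f\in\mathscr M[1]$. In the setting of Theorem 2, there is an event $\mathcal O$ of probability at least $1-M^{-2}$ such that HAR satisfies
$$\mathbb E\big[\|\hat f-f\|^2;\mathcal O\big]\le CM^2\Big(\frac{m+1}n+\sqrt{\frac{\mathbb E\hat\tau(m)}n}\Big).$$

*Proof.* We use offset symmetrization [15], with an independent ghost sample $\mathbb X'_n$. For HAL, set $M=1$, $\mathscr F=\mathscr M[1]$ and $\Delta=0$, and let $\mathcal O$ be the sure event.

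For HAR, let $\mathscr F=\mathscr K_w(\frac12\mathbb X_n+\frac12\mathbb X_n')[\sqrt2M]$, which contains $\hat f$. Let $f_n$ be the oracle approximation of [20], obtained by replacing $\mathbb X$ with $\mathbb X_n$ in the representation of $f$. By Markov's inequality, $\mathcal O=\{f_n\in\mathscr K_w(\mathbb X_n)[M]\}$ has the stated probability.

The function $f_n$ is an average of $n$ IID functions with mean $f$ and expected squared supremum at most one. Separating the $i$th summand at $X_i$ gives $\mathbb E\|f_n-f\|_n^2\le C/n$. Since $f_n$ depends only on the covariates, $\Delta=\mathbb P_n[(Y-f_n)^2-(Y-f)^2]$ has $\mathbb E|\Delta|\le C/n$.

In both cases put $\xi=Y-f(X)$ and $g=\hat f-f$. On $\mathcal O$, we have $\|g\|_n^2\le2\langle\xi,g\rangle_n+\Delta$, and therefore
$$\mathbb X_n'g^2\le(\mathbb X'_n-2\mathbb X_n)g^2+\big(8\langle\xi,g\rangle_n-2\|g\|_n^2\big)+4|\Delta|.$$

Bound the first two terms by their suprema over $\mathscr G=(\mathscr F-f)\cup\{0\}$. This class is bounded by $3M$ and is unchanged by swapping observations with their ghosts. Symmetrization bounds the first expected supremum by
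$$\mathbb E\sup_{\mathscr G}\big(3\langle\epsilon,g^2\rangle_n-\|g\|_n^2\big),$$
with independent random signs $\epsilon_i$. The contraction inequality, which allows an additive offset, replaces $3\langle\epsilon,g^2\rangle_n$ by $18M\langle\epsilon,g\rangle_n$.

It thus suffices to bound $\mathbb E\sup_{\mathscr G}(\langle W,g\rangle_n-\|g\|_n^2)$, where, given all covariates, the $W_i$ are independent, centered and bounded by $18M$. Let $\Pi$ project on a subspace attaining $\hat\tau(m)$. Then
$$\langle W,g\rangle_n-\|g\|_n^2\le\tfrac14\|\Pi W\|_n^2+\langle W,(I-\Pi)g\rangle_n.$$
The first term has mean at most $CM^2m/n$. Each variable $N_u=\langle W,(I-\Pi)\phi_u\rangle_n$ is conditionally sub-Gaussian with variance proxy $CM^2\hat\tau(m)/n$.

For HAL, the second term is at most $2\sup_u|N_u|$, a maximum of at most $(n+1)^p$ variables. For HAR, it is at most
$$\sqrt2M\Big(\int N_u^2\,d\nu\Big)^{1/2}+\int|N_u|\,d|\sigma|,$$
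where $\nu$ is the pooled knot measure and $\sigma$ represents $f$. Both have mass at most one and are fixed given the covariates. Taking expectations finishes the proof. ∎

### B.2 Upper Bounds

*Theorem 1.* Take $t=\rho$ and the $\alpha$ that attains $\rho$. Then $D=n\rho/p$, and Lemmas B.1 and B.2 bound the risk by
$$C\big(\rho+\rho\sqrt L+pL/(n\sqrt\rho)\big).$$
This is at most $CL\rho$, since $\rho\ge(p/n)^{2/3}$. ∎

*Theorem 2.* Take $b=1/(4\log_2(2p))$, $\alpha=1-b$ and $t=n^{-1/2}$. Proposition 1 gives $Z(\alpha)^p\le C$, so $D\le Cn^{(1-b)/2}$. If $p\le n^{1/4}$, Lemma B.1 gives $\mathbb E\hat\tau(D)\le Cn^{-b/2}$, and Lemma B.2 gives the bound $CM^2n^{-1/2-b/4}$. If $p>n^{1/4}$, then $n^{-b/4}\ge c$, and $m=0$ gives the same bound. Apply Markov's inequality. ∎

*Proposition 3.* We use truncated inclusion–exclusion, as in [6, 8]. Put $k=\lceil\log(pL^2)\rceil$. If $\sum_ju_j>\zeta k$, then $\mathbb X\phi_u\le e^{-k}$, and we approximate $\phi_u$ by zero.

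Otherwise, round $u$ down to multiples of $e^{-k}/p$, at a squared error of at most $\zeta e^{-k}$. Let $N=\sum_j1(x_j<u_j)$ for the rounded knot. Then
$$\Big|1(N=0)-\sum_{i<r}(-1)^i\binom Ni\Big|\le\binom Nr\le2^{-r}3^N,\qquad\mathbb X9^N\le e^{8\zeta^2k}.$$
With $r=\lceil7\zeta^2k\rceil$, the total squared error is at most $Ce^{-k}$.

Both the dimension spanned by the approximants and the supremum of the residuals are at most $m=(3p^2e^k)^r$. For $p\le2^{c\ell}$ we have $m\le n^{1/10}$. The proof of Lemma B.1 now gives
$$\mathbb E\hat\tau(m)\le C(e^{-k}+m^2pL/n)\le C/(pL^2).$$
Apply Lemma B.2. ∎

### B.3 Lower Bounds

The next lemma lets $q$ extra coordinates carry $q$ separate regression problems on one variation budget. For $q\ge2$ and $z\in[0,1]^q$, let $T(z)=\{i:z_i<1/q\}$ and $E_i=\{z:T(z)=\{i\}\}$. These cells are disjoint and have a common volume in $[1/(eq),1/q]$.

**Lemma B.3.** Let $\nu$ be finitely supported, and let $F_i=\int\phi_ug_i(u)\,d\nu(u)$ for $i\le q$. There is a function $F(x,z)$ with
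$$\|F\|_{\mathscr M}\le CL^2\int\max_i|g_i|\,d\nu$$
that equals $\sum_iF_i(x)1_{E_i}(z)$ outside a fixed set of volume at most $n^{-2}$. That set is disjoint from the cells.

*Proof.* For $v\in[0,1]^q$, the function
$$\prod_{i\in T(z)}v_i=\prod_i\big(v_i+(1-v_i)1(z_i\ge1/q)\big)$$
has variation norm at most one.

Let $k=\lceil L\rceil$. Markov's polynomial inequality states that $|P'(0)|\le2k^2\max_{[0,1]}|P|$ when $P$ has degree at most $k$. By Hahn–Banach, there is a signed measure $\sigma$ on $[0,1]$, of total variation at most $2k^2$, with $\int y^j\,d\sigma=1(j=1)$ for $0\le j\le k$. Thus
$$\psi_v(z)=\int\prod_{i\in T(z)}(yv_i)\,d\sigma(y)$$
equals $\sum_iv_i1_{E_i}(z)$ whenever $|T(z)|\le k$. The remaining set has volume at most $1/(k+1)!\le n^{-2}$.

For general $v\in\mathbb R^q$, split it into positive and negative parts and rescale. This gives such a function $\psi_v$ with norm at most $4k^2\|v\|_\infty$. Take $F=\int\phi_u(x)\psi_{g(u)}(z)\,d\nu(u)$. ∎

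For the rest of this subsection, $X$ is uniform and $Y\in\{-1,1\}$. If $|g|,|g'|\le1/2$, the Kullback–Leibler divergence between the corresponding laws is at most $\frac43\|g-g'\|^2$.

Suppose that a convex symmetric subset of $\mathscr M[1]$ contains at least $e^h$ functions, with $h\ge2$ and pairwise distances in $[\eta,4\eta]$. Shrink these functions toward zero and apply Fano's inequality. Every estimator then has squared error at least
$$c\min\{\eta^2,h/n\}\tag{5}$$
with probability at least $1/2$ at some member of the subset.

*Proof of the lower bound in Theorem 1.* If $p>L^2$, take $q=\lfloor p/L\rfloor$ and $r=p-q-1$. Otherwise take $r=p-1$ and $q=1$, with a single trivial cell that uses no coordinates.

*Step 1: many separated orthants.* The minimizer in $D_r(\rho)$ has $Z(\alpha)\le9L$ and $Z(\alpha)^r\le e^L$, so $Z(\alpha)^{p-r}\le CL$. The definition of $\rho$ gives $D_p(\rho)\ge n\rho/p$. By Lemma A.2, some $\nu$ on $[0,1]^{r+1}$ therefore has
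$$d:=\sum_k\min\{1,\lambda_k(\nu)/\rho\}\ge L^{-C}n\rho/p.$$

Let $m=\max\{1,\lfloor d/2\rfloor\}$. If $d\ge2$, then $\sum_{k>m}\lambda_k\ge m\rho$. By (2), we can choose $u_1,\dots,u_m$ so that each $\phi_{u_k}$ has squared distance at least $m\rho$ from the span of its predecessors. If $d<2$, take $u_1=0$.

*Step 2: a packing.* For $\epsilon\in\{\pm1\}^{m\times q}$, Lemma B.3 gives $F_\epsilon\in\mathscr M[CL^2]$ that equals $m^{-1}\sum_k\epsilon_{ki}\phi_{u_k}$ on cell $i$.

Fix $\epsilon'$ and draw $\epsilon$ uniformly. Expand $\sum_k(\epsilon_{ki}-\epsilon'_{ki})\phi_{u_k}$ in the Gram–Schmidt basis, revealing the signs in decreasing order of $k$. Each of the $mq$ coefficients has square at least $m\rho$ with conditional probability at least $1/2$. By Hoeffding's inequality,
$$\mathbb P\{\|F_\epsilon-F_{\epsilon'}\|^2<\rho/(4e)\}\le e^{-mq/8}.$$
Greedy selection and rescaling give at least $e^h$ functions in $\mathscr M[1]$ with pairwise distances at least $\delta$, where
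$$\delta^2=c\rho/L^4,\qquad h=mq/8\ge L^{-C}n\rho.$$

*Step 3: localization.* If $h\le L^2$, the bound $c/n$ for estimating a constant is enough. Otherwise we argue as in [22]. Let $N(\eta)$ be the largest number of packing points within distance $\eta$ of a packing point. Then $N(\delta/2)=1$ and $N(2)\ge e^h$, and at most $L$ doublings separate these radii.

So some $\eta\ge\delta/2$ has $N(2\eta)\ge e^{h/L}N(\eta)$. A maximal $\eta$-separated subset of a ball attaining $N(2\eta)$ has at least $e^{h/L}$ points. Now (5) gives
$$R(n,p)\ge c\min\{\delta^2,h/(nL)\}\ge L^{-C}\rho.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Put $j=\lceil1/\varepsilon\rceil$ and $q=\lceil n^{1/(2j)}\rceil$. Let $w$ be the law of a section that includes each of the first $q$ coordinates independently with probability $1/q$.

The kernel operator is $K_\nu^{\otimes q}$, with $\nu=(1-1/q)\delta_0+\mu/q$. Here $\lambda_1(\nu)\ge1-1/q$ and $\lambda_2(\nu)\ge c/q$. Hence $\binom qj\ge c_\varepsilon\sqrt n$ eigenvalues of the tensor power are at least $c_\varepsilon n^{-1/2}$. The class therefore contains a Euclidean ball of that dimension and that squared radius. Pack it at half its radius and apply (5). ∎

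### B.4 Proof of Corollary 1

Let $N=\log(n/p)$.

*Part 1.* Write $\alpha=\frac12+a$ and $a=yp/L$. Proposition 1 gives
$$\log\rho+\tfrac23N-\tfrac23p\log\frac Lp=\min_y\frac p{3/2+a}\Big[-\log y+\tfrac23y\Big(\frac NL-\frac{\log(L/p)}{L/p}\Big)+O(1)\Big].$$
The inner parenthesis lies in $[\frac12-\frac1e,1]$. So the bracket is bounded below for all $y$, and bounded above at $y=1$.

*Part 2.* We have $\log\rho=-N\beta(p/N)$. The function $\beta$ is convex and hence continuous. It is below $2/3$ because $Z$ diverges at $1/2$. Also,
$$\beta(\kappa)-\frac12=\max_b\frac{b/2-\kappa\log Z(1-b)}{2-b}.$$
The numerator is positive for small $b$, and is positive only if $2^{1/b}\ge c\kappa$. It is $(1-o(1))b/2$ when $1/b=\log_2\kappa+3\log_2\log_2\kappa$ and $\kappa\to\infty$.

*Part 3.* The inequality $\rho\le yn^{-1/2}$ holds exactly when
$$H(b):=p\,Z(1-b)^p\,n^{-b/2}\le y^{2-b}$$
for some $b\in[0,\frac12)$. Put $b_*=\sqrt2/\ell$, so that $n^{-b_*/2}=2^{-1/b_*}=2^{-\ell/\sqrt2}$.

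If $p\le2^{\ell/\sqrt2}L^{-3}$, then $H(b_*)\le CL^{-3}$. Thus $\rho\le CL^{-3/2}n^{-1/2}$.

Now let $p\ge2^{\ell/\sqrt2}L^K$ with $K\ge2$. By monotonicity we may assume $p\le n$. For $b\le b_*$, we have $H(b)\ge pn^{-b_*/2}\ge L^K$. For $b>b_*$, we have $p\log Z(1-b)\ge cbL^K\ge bL/2$, so $H(b)\ge p\ge L^K$. Hence $\rho\ge L^{K/2}n^{-1/2}$. Take $K$ large and apply Theorem 1. ∎

## Appendix C. Proofs of the Inference Results

### C.1 Proof of Theorem 3, Part 1

We construct oracle weights that satisfy (1), removing the imbalance with successive fresh blocks of data as in the golfing scheme of [9].

*Step 1: the subspace.* Assume $\mathbb Q=\mu$. Apply Proposition 2 with $\alpha=1-1/\ell$ and $t=p^2L^6/n$. Then $Z(\alpha)^p\le C$ and $t^{1/\ell}\le4\cdot2^{-\ell}$.

Let $\Pi$ be the $\mathscr L_2(\mathbb X)$ projection on $V$, with kernel $k$. Put $r_u=\phi_u-\Pi\phi_u$ and $\Lambda^2=\zeta/t$. The two density bounds give, for $u\in G^p$,
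$$\|k(x,\cdot)\|\le\Lambda,\qquad|k|\le\Lambda^2,\qquad\|r_u\|^2\le C/(pL^4),\qquad\|r_u\|_\infty\le2\Lambda.$$

*Step 2: the weights.* From the last $n-n_0$ observations, form $J=\lceil\log_2n\rceil$ disjoint blocks $I_1,\dots,I_J$ of size $N\asymp n/L^2$. Write $\pi_i=\pi(X_i)$. Define signed measures $\sigma_j$ and functions $v_j(x)=\sigma_jk(x,\cdot)\in V$ by
$$\sigma_0=\frac1{n_0}\sum_{i\le n_0}\Big(\frac{A_i}{\pi_i}-1\Big)\delta_{X_i},\qquad\sigma_j=\sigma_{j-1}-\frac1N\sum_{i\in I_j}\frac{A_i}{\pi_i}v_{j-1}(X_i)\,\delta_{X_i}.$$

Given the earlier blocks, $v_j(x)$ is a centered average, because $k$ reproduces $v_{j-1}$. So is $(\sigma_j-\sigma_{j-1})r_u$, because $r_u\perp V$.

By Bernstein's inequality, an average of $N'$ centered terms with standard deviation $s$ and bound $K$ has absolute value at most
$$C\big(s\sqrt{pL/N'}+KpL/N'\big),$$
except with probability $n^{-4p-3}$. Members of $V$ are constant on the grid cells, so we may take a union bound over $x,u\in G^p$ and over $j$. With probability at least $1-C/n$,
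$$\|v_0\|_\infty\le CL^{-5/2},\qquad\|v_j\|_\infty\le\tfrac12\|v_{j-1}\|_\infty,$$
$$|\sigma_0r_u|\le CL^{-3/2}n^{-1/2},\qquad|(\sigma_j-\sigma_{j-1})r_u|\le Cn^{-1/2}\|v_{j-1}\|_\infty.$$
Also $|\sigma_J\Pi\phi_u|=|\langle v_J,\Pi\phi_u\rangle|\le1/n$. Summing gives $|\sigma_J\phi_u|\le CL^{-3/2}n^{-1/2}$ on $G^p$.

The weights that correspond to $\sigma_J$ are $1/\pi_i$ for $i\le n_0$, and $O(L^{-1/2})$ for the other observations. They are bounded, so on $\mathcal E$ passing to arbitrary $u$ costs $Cp/n$. Thus, with probability at least $1-C/n$, constraint (1) is feasible and
$$\mathbb P_n\hat\gamma^2\le\mathbb P_n[A/\pi^2]+1/L.\tag{6}$$

*Step 3: the error.* The event just described and the weights $\hat\gamma$ depend only on the $(X_i,A_i)$. On that event, (1) gives
$$\frac1{n_0}\sum_iA_i\hat\gamma_iY_i-\theta=(\mathbb X_{n_0}-\mathbb X)f+\frac1{n_0}\sum_iA_i\hat\gamma_i(Y_i-f(X_i))+O\Big(\frac1{L\sqrt n}\Big).\tag{7}$$
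By (6), its second moment on the event is at most $C/n$. Clipping controls the complement.

*Step 4: efficiency.* Let $\pi\in\mathscr M[1]$ and $\eta>0$. Choose a polynomial $P$ within $\eta$ of $1/y$ on $[1/\zeta,1]$. By submultiplicativity, $\|P(\pi)\|_{\mathscr M}$ is bounded in terms of $\eta$ and $\zeta$ alone. Constraint (1) and bound (6) then give
$$\mathbb P_n[A\hat\gamma/\pi]=\mathbb X[1/\pi]+O(\eta)+o_{\mathbb P}(1).$$
Since $\eta$ is arbitrary, expanding the square and using (6) gives $\mathbb P_n[A(\hat\gamma-1/\pi)^2]=o_{\mathbb P}(1)$. Replacing $\hat\gamma$ by $1/\pi$, and $n_0$ by $n$, therefore changes (7) by $o_{\mathbb P}(n^{-1/2})$, uniformly over $\mathcal P_1$. ∎

### C.2 Proof of Theorem 3, Part 2

Here and in C.3 we construct two priors whose data laws have total variation distance $o(1)$, and whose values of $\theta$ differ by at least $cL/\sqrt n$. The claim then follows by testing. Norms and integrals are with respect to Lebesgue measure. The outcome lies in $\{\pm1\}$ when $A=1$ and is zero otherwise.

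*Step 1: an orthonormal system.* Let $j=\lceil\ell\rceil$ and $q=\lceil2^\ell L^{14}\rceil$. Let $r$ be the least integer with $m=\binom rj\ge nL^5/q$. Then $c2^\ell\le r\le2j2^\ell$, so $r+q\le p$. Also $d=mq\in[nL^5,2nL^5]$.

Put $a=\sqrt{j/(2r)}$, and let $(\lambda_1,e_1),(\lambda_2,e_2)$ be the nonzero eigenpairs of $K_{\nu_a}$. For each $j$-subset $S$ of the $r$ coordinates, let $e_S$ be the product of $e_2$ on $S$ and $e_1$ elsewhere. These functions are orthonormal, with common eigenvalue $\lambda=\lambda_1^{r-j}\lambda_2^j$. By (3) and Stirling's formula,
$$m\lambda\ge c\,\frac{r^j}{j!}\,e^{-j}\Big(\frac j{2r}\Big)^j\ge\frac{c\,2^{-j}}{\sqrt j},\qquad\text{so}\qquad n\lambda\ge L^8.$$

For signs $\epsilon\in\{\pm1\}^d$, define
$$\Psi_\epsilon(x,z)=m^{-1/2}\sum_{S,i}\epsilon_{Si}\,e_S(x)1_{E_i}(z).$$
Then $\|\Psi_\epsilon\|_2^2\ge1/e$ and $|\langle\Psi_\epsilon,\Psi_{\epsilon'}\rangle|\le|\epsilon\cdot\epsilon'|/d$.

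*Step 2: typical signs.* Draw $\epsilon$ uniformly. The singular value decomposition gives
$$e_S=\lambda^{-1/2}\int\phi_u\chi_S(u)\,d\nu_a^{\otimes r}(u),\qquad\int\chi_S^2\,d\nu_a^{\otimes r}=1.$$
For $g_i=(m\lambda)^{-1/2}\sum_S\epsilon_{Si}\chi_S$, the sub-Gaussian maximal inequality and Jensen's inequality give
$$\mathbb E\int\max_i|g_i|\,d\nu_a^{\otimes r}\le\sqrt{2\log(2q)/\lambda}.$$
Lemma B.3 gives a function $F_\epsilon$ that agrees with $\Psi_\epsilon$ outside a set of volume at most $n^{-2}$, on which $\Psi_\epsilon=0$. It satisfies $\mathbb E\|F_\epsilon\|_{\mathscr M}\le CL^{5/2}\lambda^{-1/2}$. Hence $f_\epsilon=Ln^{-1/2}F_\epsilon$ lies in $\mathscr M[1]$ with probability $1-o(1)$.

We next bound the fourth moment. The top eigenfunction can be taken nonnegative, and
$$\lambda_1e_1=(1-a)\langle1,e_1\rangle+a\langle\phi_a,e_1\rangle\phi_a.$$
The ratio of its two values is thus in $[1-a,1]$. Therefore $\|e_1\|_\infty\le1/(1-a)$ and $\int e_1^4\le1+Ca^3$. Also $\int e_2^4\le\|e_2\|_\infty^2\le1/a$.

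For independent uniform subsets $S,S'$,
$$\mathbb E\,a^{-|S\cap S'|}\le\big(1+j/(ra)\big)^j=(1+2a)^j.$$
Since $ra^3=ja/2\to0$,
$$\mathbb E\int\Psi_\epsilon^4\le3\,\mathbb E\int e_S^2e_{S'}^2\le3(1+Ca^3)^r(1-a)^{-4j}(1+2a)^j\le C.$$

Bessel's inequality gives $\mathbb E(\int\Psi_\epsilon)^2\le1/d$. By the inequalities of Markov and Hölder, at least half of all sign patterns therefore satisfy
$$f_\epsilon\in\mathscr M[1],\qquad\|\Psi_\epsilon\|_1\ge c,\qquad\Big|\int\Psi_\epsilon\Big|\le C/\sqrt d.$$
Our prior is uniform on these patterns.

*Step 3: the hypotheses.* Put $h_\epsilon=\frac14(\operatorname{sgn}\Psi_\epsilon-\int\operatorname{sgn}\Psi_\epsilon)$. Let $A$ be a fair coin. Let $X$ be uniform given $A=1$, and have density $1+h_\epsilon$ given $A=0$. The marginal density is $1+h_\epsilon/2$, and $\pi=1/(2+h_\epsilon)$. Both are admissible in $\mathcal P$.

Under the first hypothesis, $f=0$ and $\theta=0$. Under the second, $f=f_\epsilon$ and
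$$\theta=\int f_\epsilon(1+h_\epsilon/2)\ge cL/\sqrt n.$$

Condition on all treatments and on the control covariates, which have the same law under both hypotheses. The likelihood of the control covariates lies in $[2^{-n},(3/2)^n]$. So the posterior of $\epsilon$ is at most $2\cdot3^n$ times the uniform law on all sign patterns. For two independent posterior draws, Hoeffding's inequality gives
$$\mathbb P\{|\epsilon\cdot\epsilon'|>\sqrt{8nd}\}\le8\cdot9^ne^{-4n}\le8e^{-n}.$$

The conditional chi-squared divergence of the treated data satisfies
$$1+\chi^2\le\mathbb E\exp\big(n|\langle f_\epsilon,f_{\epsilon'}\rangle|\big)\le\exp\big(L^2\sqrt{8n/d}+1/n\big)+8e^{-n+L^2+1}=1+o(1).$$
This bound is uniform in the conditioning, so the total variation distance tends to zero. ∎

### C.3 Proof of Theorem 3, Part 3

Put
$$j=\lceil\ell/\sqrt3\rceil,\qquad\tau=8^{-j},\qquad k=\lfloor\tau\sqrt n/L\rfloor,\qquad q=\lceil L^2/\tau\rceil.$$
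We use $j$ blocks of $2q$ coordinates, which is possible because $2qj\le p$. Note that $q^j\ge nL^{2j}$.

*Step 1: the dictionary.* Label the coordinates of one block $x_{i,\pm1}$ for $i\le q$, and choose $a$ with $(1-a)^q=1/2$. For $v\in\{\pm1\}^q$, let
$$\varphi_v=\prod_i1(x_{i,v_i}\ge a),\qquad\psi_v=(\varphi_v-\varphi_{-v})/2.$$
With $y=v\cdot v'/q$, we have $\langle\varphi_v,\varphi_{v'}\rangle=2^{(y-3)/2}$. Hence
$$8\langle\psi_v,\psi_{v'}\rangle=\frac{\sinh(y\log\sqrt2)}{\sinh(\log\sqrt2)}.$$
This is an odd function of $y$, bounded in absolute value by $|y|$.

For a tuple $\mathbf v$ of $j$ sign vectors, let $\psi_{\mathbf v}\in\mathscr M[1]$ be the product over the blocks. Write $\langle\psi_{\mathbf v},\psi_{\mathbf v'}\rangle=\tau\,\Gamma(\mathbf v,\mathbf v')$. For fixed $\mathbf v'$ and uniform $\mathbf v$, the variable $\Gamma$ is symmetric. It satisfies $|\Gamma|\le\prod_{l\le j}|y_l|$, where the $y_l$ are independent averages of $q$ random signs.

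*Step 2: the hypotheses.* Draw $\mathbf v_1,\dots,\mathbf v_k$ independently and uniformly. Let $X$ be uniform, and set
$$g=\frac1{2k}\sum_i\psi_{\mathbf v_i},\qquad\pi=\frac{1+g}2,\qquad f=\frac g{1+g}.$$
Since $\|g\|_{\mathscr M}\le1/2$, the geometric series shows that this law lies in $\mathcal P_1$. The null hypothesis is $g=0$.

The off-diagonal sum $\sum_{i\ne i'}\Gamma(\mathbf v_i,\mathbf v_{i'})$ has mean zero and variance at most $2k^2q^{-j}\to0$. So $\|g\|^2\ge\tau/(8k)$ with probability $1-o(1)$. Since $\int g=0$, on this event
$$\theta=-\int\frac{g^2}{1+g}\le-\frac{cL}{\sqrt n}.$$

*Step 3: the divergence.* The likelihood ratio of one observation is $1+(2A-1)g+AYg$. For two draws $g,g'$, the product of the sample likelihood ratios therefore has null expectation
$$\big(1+\tfrac32\langle g,g'\rangle\big)^n\le\exp\Big(b\sum_{i,i'}\Gamma(\mathbf v_i,\mathbf v'_{i'})\Big),\qquad b=\frac{3n\tau}{8k^2}\le\frac q2.$$

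Use $\cosh x\le1+x^2e^{|x|}$, the bound $|\Gamma|\le(y_1^2+y_2^2)/2$, and the sub-Gaussian bound $\mathbb E\,y_1^2e^{qy_1^2/4}\le C/q$. They give
$$\mathbb Ee^{b\Gamma}\le1+\delta,\qquad\delta=Cb^2q^{-j},\qquad k^2\delta\le CL^{2-2j}.$$

Let $\Phi=\mathbb E_{\mathbf v'}\exp(b\sum_i\Gamma(\mathbf v_i,\mathbf v'))$. Then $\Phi\ge1$ and $\mathbb E\Phi\le(1+\delta)^k\le1+2k\delta$. By Markov's inequality, $\Phi\le1+Lk\delta$ with probability $1-o(1)$.

Condition the prior on this event and on the event of Step 2. The resulting mixture satisfies
$$1+\chi^2\le(1+o(1))(1+Lk\delta)^k=1+o(1).\qquad∎$$
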